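# On the uniformity of the convergence of Maronna's M-estimators to Tyler's estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chitour, Couillet and Pascal proved that, on a fixed sample, suitable families of Maronna's $M$-estimators of scatter converge to a multiple of Tyler's estimator. We determine how far the convergence of the shapes can be made uniform in the sample. Consider $N$ unit vectors in general position in $\mathbf R^m$, with $2\le m<N$, and a weight function $u$ satisfying the usual monotonicity conditions, with $\sup_x xu(x)=m+\nu$. The supremum over such samples of Hilbert's projective distance between the two estimators is finite if and only if $m$ and $N$ are coprime and $\nu<1/b$, where $b$ is the least positive integer with $bm\equiv-1\pmod N$. In that case we give an explicit upper bound, and we construct samples that match it up to an absolute constant. The bound is asymptotically exact when $\nu\to0$ and $N-m\to\infty$. In particular, the worst-case distance tends to zero if and only if $m$ and $N$ are eventually coprime and $\nu N\log\min(m,N-m+1)\to0$.

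## I. Introduction

Maronna's $M$-estimators of scatter [1] and Tyler's distribution-free estimator [2] solve fixed-point equations whose existence and uniqueness theory is well understood [3], [4]. Chitour, Couillet and Pascal [5] connected the two. For $N>m$ unit vectors in general position in $\mathbf R^m$, and under regularity assumptions, Maronna's estimator tends to a multiple of Tyler's as its weight function tends to $m/x$. They pointed to the regime of large $m$ and $N$ as a possible application. For this one needs to know how close to $m/x$ the weight must be, and their theorem, which concerns one sample at a time, does not say.

Quantitative results on the two estimators mostly assume a random model, as in [6], [7]. The dependence of the Student estimator on its degree of freedom is studied in [8], away from Tyler's limit. In the equivalent language of frame scaling, the scaling has been bounded in terms of degeneracy parameters of the data [9], or under spectral gap or expansion conditions [10], [11]. Closest to our question are the results on coprime $m$ and $N$. In that case a unit norm tight frame cannot split into two orthogonal parts [12], and this was used in [13], [14] to bound the distance from a nearly tight, nearly unit norm frame to an exact one. Those bounds concern the displacement of the vectors, whereas comparing two scatter matrices requires control of the linear map.

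The present article finds the worst case, over all the samples allowed in [5], of the distance between the shapes of the two estimators. We obtain the exact range of parameters in which it is finite. Throughout that range we determine it up to an absolute constant, and in large dimension we identify its leading term. The answer depends on the arithmetic of $m$ and $N$. For instance, in dimension $50$, the Student estimator with $\nu$ degrees of freedom stays at bounded distance from Tyler's exactly when $\nu<1/97$ if $N=99$, for no $\nu>0$ if $N=100$, and exactly when $\nu<1/2$ if $N=101$.

The results are stated and illustrated in Section II and proved in Section III. Section IV records what is left open.

## II. Notations and statement of the results

Throughout, $2\le m<N$. We write $\mathrm{PD}_m$ for the cone of real symmetric positive definite $m\times m$ matrices, $\le$ for the usual order on symmetric matrices, $(e_i)$ for the canonical basis, and $H_q=\sum_{r=1}^q1/r$. Tyler's estimator is defined only up to scale, so we compare matrices with Hilbert's projective distance
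$$\delta(A,B)=\log\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)},\qquad A,B\in \mathrm{PD}_m .$$
It satisfies the triangle inequality and vanishes exactly on proportional matrices. It is unchanged if both matrices are inverted or undergo the same congruence.

**Definition II.1** ([5]). A family $(y_i)_{1\le i\le N}$ in $\mathbf R^m$ is *admissible* if

- (C1) each $y_i$ has norm one;
- (C2) any $m$ of the $y_i$ are linearly independent.

A *weight function* is a continuous map $u:(0,\infty)\to(0,\infty)$ such that

- (U1) $u$ is nonincreasing;
- (U2) $v(x):=xu(x)$ is strictly increasing, $v(0^+)=0$, and $l:=\sup v\in(m,\infty]$.

We put $\nu=l-m$ and let $x_*$ be the solution of $v(x_*)=m$. For the Student weight $(m+\nu)/(x+\nu)$, the number $\nu$ is the degree of freedom. For the model weight $\bar u(t,x)=m(1+t)/(x+t)$ of [5], we have $\nu=mt$ and $x_*=1$.

Maronna's estimator $M$ and Tyler's estimator $P$ are the solutions in $\mathrm{PD}_m$ of
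$$M=\frac1N\sum_{i=1}^Nu(y_i^TM^{-1}y_i)\,y_iy_i^T,\qquad P=\frac mN\sum_{i=1}^N\frac{y_iy_i^T}{y_i^TP^{-1}y_i}.$$
We use two known facts [2]–[5].

- (F1) For an admissible family, $M$ exists and is unique.
- (F2) Suppose that the $y_i$ are nonzero and that every subspace $V$ with $0<\dim V<m$ contains fewer than $N\dim V/m$ of them. Then $P$ exists and is unique up to scale. This applies to admissible families.

The quantity under study is
$$\Delta=\Delta(m,N,u):=\sup\{\delta(P,M):\ (y_i)\text{ admissible}\}.$$

When $m$ and $N$ are coprime, define $b_r\in\{1,\dots,N-1\}$, for $1\le r\le N-1$, by
$$b_r\,m\equiv-r\pmod N .$$
Put $b=b_1$ and $q=\min(m-1,N-m)$. Since $b_r\equiv rb\pmod N$, we have $b_r\le rb$. Hence, for $\nu<1/b$, we may define
$$\Lambda=\sum_{r=1}^{q}\log\Big(1+\frac{N\nu}{r-b_r\nu}\Big).\tag{1}$$

**Theorem II.2.** *Let $2\le m<N$ and let $u$ be a weight function.*

*(A) $\Delta$ is finite if and only if $\gcd(m,N)=1$ and $\nu<1/b$.*

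*(B) In that case $N\ne2m$, and*
$$\max\Big\{\Lambda-E,\ \frac{\Lambda}{136}\Big\}\le\Delta\le\Lambda,$$
*where*
$$E=\begin{cases}6q\nu&\text{if }N>2m,\\[2pt] 4q\nu+\log\big(1+\min\{1,\tfrac{N\nu}{2q}\}\big)&\text{if }N<2m.\end{cases}$$

*(C) If $\gcd(m,N)>1$, there is a sequence of admissible families along which $M\to I_m/x_*$ while the condition number of $P$ tends to infinity.*

**Corollary II.3.** *Consider any sequence of triples $(m,N,u)$ as above.*

*(i) $\Delta\to0$ if and only if $m$ and $N$ are eventually coprime and $\nu N\log(1+q)\to0$.*

*(ii) If $\gcd(m,N)=1$, $\nu<1/b$, $\nu\to0$ and $N-m\to\infty$, then $\Delta/\Lambda\to1$. If moreover $N\nu\to0$, then $\Delta\sim\nu NH_q$.*

**Remark II.4.**

1. The theorem decides whether the limit $M(t)\to P$ of [5] for the weight $\bar u$, where $\operatorname{Tr}P=m$, is uniform in the sample. If $\gcd(m,N)>1$, Item (C) gives $\sup\|M(t)-P\|\ge1$ for *every* $t>0$. In the coprime case, note that $v+t\bar u=m(1+t)$ and that $v$ has mean $m$ over the sample, so that $\operatorname{Tr}M(t)=m$. Item (B) then gives $e^{-\Lambda}P\le M(t)\le e^{\Lambda}P$ for $t<1/(mb)$.

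2. If $m/N\to c\in(0,1)$ along coprime pairs, the shapes converge uniformly exactly when $\nu=o(1/(N\log N))$. For $\bar u$ this means $t=o(1/(N^2\log N))$. Any comparison of the two estimators beyond that range must restrict the samples.

3. At the threshold $\nu=1/b$, the ratio $l/N$ is the successor of $m/N$ in the Farey sequence of order $N$. Weights with $l=\infty$, such as the generalized Gaussian weights proportional to $x^{t-1}$ with $0<t\le1$, always have $\Delta=\infty$.

4. The upper bound uses neither admissibility nor monotonicity. It holds whenever the $y_i$ are nonzero, both estimators exist and $0<v\le m+\nu$, so it also covers Huber's weights (Lemma III.2). The lower bounds hold for each weight function separately.

Table I illustrates the theorem in the dimension used for the simulation in [5]. Its last two columns bound the limit points of $\Delta/\nu$ as $\nu\to0$. They are obtained by expanding (7) below and (1) to first order.

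**Table I.** Threshold and worst-case slope for $m=50$.

| $N$ | $\Delta<\infty$ if and only if | lower bound | upper bound |
|---|---|---|---|
| 51 | $\nu<1$ | 24 | 51 |
| 99 | $\nu<1/97$ | 375 | 444 |
| 100 | never | $\infty$ | $\infty$ |
| 101 | $\nu<1/2$ | 351 | 453 |
| 1001 | $\nu<1/20$ | 4385 | 4484 |

## III. Proof of Theorem II.2

For the upper bound, we estimate each ratio of consecutive eigenvalues of $P^{-1}M$ and multiply the estimates. When $N<2m$, we do this for the complementary frame in dimension $N-m$. For the lower bound, we introduce a "staircase" family for which the relevant entries of $M^{-1}$ obey an exact product formula. We approach it by admissible families on which $v$ is saturated at all but the last few vectors. The case $\gcd(m,N)>1$ is treated last.

Working one spectral gap at a time is familiar in frame scaling (compare [9], [14]), and the complementary frame is the classical Naimark complement. The staircase family represents a lattice path matroid [15]. Frames whose partial frame operators have a single fractional eigenvalue, as ours do, arise from the Top Kill construction [16] and in determinantal sampling designs [17].

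Given nonzero vectors $y_1,\dots,y_N\in\mathbf R^n$, we say that $Q\in\mathrm{PD}_n$ *has leverages* $\gamma_1,\dots,\gamma_N>0$ if
$$Q=\sum_{i=1}^N\gamma_i\frac{y_iy_i^T}{y_i^TQ^{-1}y_i}.\tag{2}$$
Then $\sum_i\gamma_i=n$. Relation (2) is preserved by rescaling $Q$ or any $y_i$, and by $(y_i,Q)\mapsto(Ay_i,AQA^T)$ for invertible $A$. An invertible matrix $Q=\sum_iw_iy_iy_i^T$ with all $w_i>0$ has leverages $w_iy_i^TQ^{-1}y_i$. Tyler's estimator has leverages $m/N$, and Maronna's has leverages $v(y_i^TM^{-1}y_i)/N\le l/N$.

In the coprime case we set $p_r=(r-b_r\nu)/N$ for $1\le r\le N-1$. Since $b_{N-r}=N-b_r$, we have $p_{N-r}=1-p_r-\nu$. If $\nu<1/b$, all the $p_r$ are positive, and
$$\Lambda=\sum_{r=1}^q\log T_r,\qquad T_r:=1+\nu/p_r .$$

**Lemma III.1.** *Let $y_1,\dots,y_N\in\mathbf R^n$ be nonzero. Suppose that $P$ has all its leverages equal to $n/N$ and that $Q$ has leverages $\gamma_i$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $P^{-1}Q$. Let $1\le d<n$, suppose that $dN=kn+s$ with integers $k$ and $0<s<n$, and put $r=n-s$. Let $\nu>0$.*

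*(i) If $\gamma_i\le(n+\nu)/N$ for all $i$ and $k\nu<s$, then*
$$\frac{\mu_d}{\mu_{d+1}}\le\frac sr\cdot\frac{r+(k+1)\nu}{s-k\nu}.$$

*(ii) If $\gamma_i\ge(n-\nu)/N$ for all $i$ and $(N-k)\nu<s$, then*
$$\frac{\mu_d}{\mu_{d+1}}\le\frac sr\cdot\frac{r+(N-k-1)\nu}{s-(N-k)\nu}.$$

*Proof of Lemma III.1.* We may assume that $P=I_n$ and $Q=\operatorname{diag}(\mu_1,\dots,\mu_n)$. Put $\rho=\mu_d/\mu_{d+1}$ and
$$\alpha_i=\frac{\sum_{j\le d}y_{ij}^2}{\sum_{j\le n}y_{ij}^2},\qquad\beta_i=\frac{\sum_{j\le d}y_{ij}^2/\mu_j}{\sum_{j\le n}y_{ij}^2/\mu_j}.$$
The first $d$ diagonal entries of (2), for $P$ and for $Q$, give $\sum_i\alpha_i=k+s/n$ and $\sum_i\gamma_i\beta_i=d$.

The ordering of the $\mu_j$ gives $\beta_i\le\psi(\alpha_i)$, where $\psi(\alpha)=\alpha/(\alpha+\rho(1-\alpha))$. As $\rho\ge1$, this function is convex on $[0,1]$. On the polytope $\{\alpha\in[0,1]^N:\sum_i\alpha_i=k+s/n\}$, the sum $\sum_i\psi(\alpha_i)$ is therefore largest at a vertex. A vertex has $k$ coordinates equal to $1$, one equal to $s/n$, and the others zero. Hence
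$$\sum_i\beta_i\le k+\frac{s}{s+\rho r}.$$

In case (i), $\sum_i\beta_i\ge dN/(n+\nu)$, so
$$\frac s{s+\rho r}\ge\frac{s-k\nu}{n+\nu}.$$
In case (ii), $\nu<n$ because $k<N$. From $\sum_i\gamma_i(1-\beta_i)=n-d$ we get $\sum_i\beta_i\ge N-(n-d)N/(n-\nu)$, so
$$\frac s{s+\rho r}\ge\frac{s-(N-k)\nu}{n-\nu}.$$
Solving for $\rho$ gives both claims. ∎

**Lemma III.2.** *Let $\gcd(m,N)=1$ and $0<\nu<1/b$. For nonzero $y_1,\dots,y_N\in\mathbf R^m$, suppose that $P$ has all its leverages equal to $m/N$ and that $Q$ has leverages $\gamma_i\le(m+\nu)/N$. Then $\delta(P,Q)\le\Lambda$.*

*Proof of Lemma III.2.* Apply Lemma III.1(i) with $n=m$. By coprimality, as $d$ runs through $\{1,\dots,n-1\}$, so do $s$ and $r$. Modulo $N$ we have $km\equiv-s$ and $(k+1)m\equiv r$. Thus $k=b_s$ and $k+1=N-b_r$. The condition $k\nu<s$ holds, and
$$\frac{\mu_d}{\mu_{d+1}}\le\frac sr\cdot\frac{p_r+\nu}{p_s}.\tag{3}$$
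The product over $d$ gives $\delta(P,Q)\le\sum_{r=1}^{m-1}\log T_r$.

It remains to prove that $\delta(P,Q)\le\sum_{r=1}^n\log T_r$ for $n=N-m$. Write $P=\sum_iw_i^0y_iy_i^T$ and $Q=\sum_iw_iy_iy_i^T$ according to (2). Let $Y$ be the matrix with rows $y_i^T$. Choose an $N\times n$ matrix $\tilde Y$ of rank $n$, with rows $\tilde y_i^T$, such that $Y^T\tilde Y=0$.

For a positive diagonal matrix $W$, the column spaces of $W^{1/2}Y$ and $W^{-1/2}\tilde Y$ are orthogonal complements. Their projectors add up to $I_N$. With $\tilde P=\sum_i\tilde y_i\tilde y_i^T/w_i^0$ and $\tilde Q=\sum_i\tilde y_i\tilde y_i^T/w_i$, the diagonal entries of this identity read
$$\frac{\tilde y_i^T\tilde P^{-1}\tilde y_i}{w_i^0}=\frac nN,\qquad\frac{\tilde y_i^T\tilde Q^{-1}\tilde y_i}{w_i}=1-\gamma_i\ge\frac{n-\nu}N.\tag{4}$$
So the $\tilde y_i$ are nonzero, and these numbers are leverages of $\tilde P$ and $\tilde Q$.

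Now apply Lemma III.1(ii) to $\tilde P$ and $\tilde Q$. Since $n\equiv-m$, we have $N-k=b_s$ and $k+1=b_r$, and the bound is again (3). Therefore $\delta(\tilde P,\tilde Q)\le\sum_{r=1}^{n-1}\log T_r$.

Finally, $b_n=1$, so $p_n=(n-\nu)/N$. The numbers $1-\gamma_i$ are at least $p_n$ and add up to $Np_n+\nu$. They therefore lie in $[p_n,p_n+\nu]$. By (4),
$$\delta(P,Q)\le\log\frac{\max_iw_i/w_i^0}{\min_iw_i/w_i^0}\le\delta(\tilde P,\tilde Q)+\log T_n .\qquad∎$$

We turn to the lower bound, and assume $\gcd(m,N)=1$ until Lemma III.7. For $1\le k\le N$, let $J_k$ be the open interval $((k-1)m/N,\ km/N)$ and let $d_k=\lceil km/N\rceil$. Let $\mathcal C\subset\{2,\dots,N-1\}$ be the set of those $k$ for which $J_k$ contains an integer. The *staircase family* is
$$a_k=\begin{cases}e_{d_k-1}+e_{d_k}&\text{if }k\in\mathcal C,\\ e_{d_k}&\text{otherwise.}\end{cases}$$
In other words, the $i$th coordinate of $a_k$ is $1$ if $J_k$ meets $(i-1,i)$, and $0$ otherwise. For $(m,N)=(2,5)$, the family is $e_1,e_1,e_1+e_2,e_2,e_2$.

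An index $k$ belongs to $\mathcal C$ exactly when the residue of $km$ modulo $N$ lies in $\{1,\dots,m-1\}$. Hence
$$\mathcal C=\{N-b_r:\ 1\le r\le m-1\},\qquad(N-b_r)-1=b_{m-r}.\tag{5}$$
Write $N=jm+r_*$ with $1\le r_*\le m-1$. Then $b_{r_*}=j$ and $r_*\le q$. The largest element of $\mathcal C$ is $\kappa=N-j$. Thus $a_\kappa=e_{m-1}+e_m$, the $j$ vectors after it equal $e_m$, and the vectors before it have last coordinate zero.

Set $h(x)=x(1-x)$.

**Lemma III.3.** *Suppose that $Q$ has leverages $\gamma_k$ for the staircase family, and put $\phi_k=\gamma_1+\dots+\gamma_k-d_k+1$. Then $0<\phi_k<1$ for $1\le k<N$, and*
$$\frac{(Q^{-1})_{mm}}{(Q^{-1})_{11}}=\prod_{k\in\mathcal C}\frac{h(\phi_k)}{h(\phi_{k-1})}.\tag{6}$$

*Proof of Lemma III.3.* Put $f_i=Q^{-1/2}e_i$. Let $z_k$ be the positive multiple of $Q^{-1/2}a_k$ with $\|z_k\|^2=\gamma_k$, and let $F_k=\sum_{i\le k}z_iz_i^T$. By (2), $F_N=I_m$.

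For $1\le k<N$, the range of $F_k$ is spanned by $f_1,\dots,f_{d_k}$. The range of $I_m-F_k=\sum_{i>k}z_iz_i^T$ is spanned by $f_{d_k},\dots,f_m$. So $F_k$ has the eigenvalue $0$ with multiplicity $m-d_k$ and the eigenvalue $1$ with multiplicity $d_k-1$. Its one remaining eigenvalue lies in $(0,1)$, and the trace shows that it is $\phi_k$. The corresponding eigenvector belongs to both ranges, so it is proportional to $f_{d_k}$. Consequently
$$F_k-F_k^2=h(\phi_k)\,\frac{f_{d_k}f_{d_k}^T}{\|f_{d_k}\|^2}.$$

Let $k\in\mathcal C$ and $d=d_k$. Choose $\xi$ with $\xi^Tf_d=1$ and $\xi^Tf_{d-1}=-1$. Then $\xi^Tz_k=0$, so $F_k\xi=F_{k-1}\xi$. The quantity $\xi^TF\xi-\|F\xi\|^2$ is thus the same for $F=F_k$ and for $F=F_{k-1}$. This means that
$$\frac{h(\phi_k)}{\|f_d\|^2}=\frac{h(\phi_{k-1})}{\|f_{d-1}\|^2}.$$
Since $\|f_d\|^2=(Q^{-1})_{dd}$, the product over $k\in\mathcal C$ telescopes to (6). ∎

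**Lemma III.4.** *The staircase family has a Tyler estimator $P_0$, and $(P_0^{-1})_{11}=(P_0^{-1})_{mm}$. If families $(a_k^\varepsilon)$ satisfying (C2) tend to $(a_k)$ as $\varepsilon\to0$, their Tyler estimators satisfy $\delta(P_\varepsilon,P_0)\to0$.*

*Proof of Lemma III.4.* We check (F2) by Madow's systematic sampling [18]. Draw $\tau$ uniformly in $(0,1)$. Almost surely, each point $i-1+\tau$, for $1\le i\le m$, lies in a unique interval $J_{k_i}$. The indices $k_i$ are distinct, and each $k$ occurs among them with probability $m/N$.

The matrix with columns $a_{k_1},\dots,a_{k_m}$ is tridiagonal with unit diagonal. Its entries $(i,i+1)$ and $(i+1,i)$ are never both nonzero, because $J_{k_i}$ and $J_{k_{i+1}}$ cannot both contain $i$. Its determinant is therefore $1$, and a subspace $V$ contains at most $\dim V$ of its columns. Taking expectations, $V$ contains at most $N\dim V/m$ of the $a_k$. For $0<\dim V<m$ this number is not an integer, so (F2) applies.

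For $P_0$ and $k=N-b_r\in\mathcal C$, we have $\phi_k=r/N$ and $1-\phi_{k-1}=(m-r)/N$. The product in (6) is then $1$.

Finally, write $P_0=\sum_kw_k^0a_ka_k^T$ according to (2). The matrices $S_\varepsilon=\sum_kw_k^0a_k^\varepsilon(a_k^\varepsilon)^T$ tend to $P_0$, and their leverages for $(a^\varepsilon_k)$ tend to $m/N$. Lemma III.2, applied with a parameter tending to zero in place of $\nu$, gives $\delta(P_\varepsilon,S_\varepsilon)\to0$. ∎

**Lemma III.5.** *If $\Delta<\infty$, then $\nu<1/b$ and*
$$\Delta\ge\sum_{r=1}^q\log R_r,\qquad R_r:=\frac{h(p_r+\nu_r)}{h(p_r)}.\tag{7}$$
*Here $\nu_r=\nu$ for $r\ne r_*$, and $\nu_{r_*}=\nu-\eta$ for some $\eta\in[0,\nu/(j+1)]$. If $j=1$, then $\eta=\nu/2$.*

*Proof of Lemma III.5.*

*Step 1: the samples.* Condition (C2) is generic, so we can choose $(a_k^\varepsilon)$ as in Lemma III.4. With $A_\varepsilon=\operatorname{diag}(\varepsilon,\dots,\varepsilon,1)$, the family
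$$y_k^\varepsilon=\frac{A_\varepsilon a_k^\varepsilon}{\|A_\varepsilon a_k^\varepsilon\|}$$
is admissible. Let $M_\varepsilon$ be its Maronna estimator and let $x_k^\varepsilon=(y_k^\varepsilon)^TM_\varepsilon^{-1}y_k^\varepsilon$. Let $Q_\varepsilon$ be the multiple of $A_\varepsilon^{-1}M_\varepsilon A_\varepsilon^{-1}$ with trace one. It has leverages $v(x_k^\varepsilon)/N$ for $(a_k^\varepsilon)$, and $\delta(P_\varepsilon,Q_\varepsilon)\le\Delta$. Moreover, for some $\theta_\varepsilon>0$ independent of $k$,
$$x_k^\varepsilon=\theta_\varepsilon\,\frac{(a_k^\varepsilon)^TQ_\varepsilon^{-1}a_k^\varepsilon}{\|A_\varepsilon a_k^\varepsilon\|^2}.\tag{8}$$

*Step 2: the limit.* By Lemma III.4, the condition number of $Q_\varepsilon$ stays bounded. Along a subsequence, $Q_\varepsilon\to Q\in\mathrm{PD}_m$ with $\delta(P_0,Q)\le\Delta$. We may also assume that $\theta_\varepsilon\to\theta\in[0,\infty]$ and that the leverages tend to numbers $\gamma_k\ge0$. Relation (2) passes to the limit.

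The denominator in (8) tends to $1$ for $k\ge\kappa$ and to $0$ for $k<\kappa$. If $\theta$ were zero, we would have $\gamma_k=0$ for all $k\ge\kappa$, and (2) would give $Q_{mm}=0$. Thus $\theta>0$. Writing $G_k=a_k^TQ^{-1}a_k$ and $v(\infty)=l$, we get
$$\gamma_k=\frac lN\quad(k<\kappa),\qquad\gamma_k=\frac{v(\theta G_k)}N>0\quad(k\ge\kappa).\tag{9}$$
In particular, $l$ is finite, $\gamma_{\kappa+1}=\dots=\gamma_N$, and Lemma III.3 applies to $Q$.

By (5), $b+1\in\mathcal C$, so $b<\kappa$. Hence $\phi_b=(N-1+b\nu)/N$. Since $\phi_b<1$, we conclude that $\nu<1/b$.

*Step 3: the leverage $\gamma_\kappa$.* Put $w_k=\gamma_k/G_k$. The last row of (2) is
$$e_m^TQ=w_\kappa a_\kappa^T+jw_Ne_m^T .$$
Multiplying it by $Q^{-1}a_\kappa$ and by $Q^{-1}e_m$ gives
$$1-\gamma_\kappa=jw_N\,e_m^TQ^{-1}a_\kappa,\qquad1-j\gamma_N=w_\kappa\,e_m^TQ^{-1}a_\kappa .$$
It follows that $h(\gamma_\kappa)/G_\kappa=h(j\gamma_N)/G_N$. Both sides are positive, since $j\gamma_N=1-\phi_\kappa$. Furthermore, $\gamma_\kappa+j\gamma_N=2-\phi_{\kappa-1}$, so
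$$h(\gamma_\kappa)-h(j\gamma_N)=(j\gamma_N-\gamma_\kappa)(1-\phi_{\kappa-1}).$$
Therefore $G_\kappa-G_N$ has the sign of $j\gamma_N-\gamma_\kappa$. By (9), $\gamma_\kappa-\gamma_N$ either vanishes or has that same sign. This forces
$$\gamma_N\le\gamma_\kappa\le j\gamma_N .$$
Put $\eta=l/N-\gamma_\kappa\ge0$. The identity $\sum_k\gamma_k=l-\nu$ reads $\eta+j(l/N-\gamma_N)=\nu$. Thus $\eta\le\nu/(j+1)$, with equality if $j=1$.

*Step 4: the product.* For $k=N-b_r\in\mathcal C$, relations (5) and (9) give $\phi_k=p_r+\nu_r$ and $1-\phi_{k-1}=p_{m-r}$. By Lemmas III.3 and III.4,
$$\Delta\ge\delta(P_0,Q)\ge\log\frac{(Q^{-1})_{mm}/(P_0^{-1})_{mm}}{(Q^{-1})_{11}/(P_0^{-1})_{11}}=\sum_{r=1}^{m-1}\log\frac{h(p_r+\nu_r)}{h(p_r)}.$$
If $q<m-1$, the range $q<r\le m-1$ is invariant under $r\mapsto N-r$ and does not contain $r_*$. On this range $h(p_r+\nu_r)=h(p_{N-r})$, so its terms cancel. This proves (7). ∎

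We now compare (7) with $\Lambda$.

**Lemma III.6.** *In the setting of Lemma III.5, $\sum_{r=1}^q\log R_r\ge\max\{\Lambda-E,\ \Lambda/136\}$.*

*Proof of Lemma III.6.* For $1\le r\le q$, put $\sigma_r=1-2p_r-\nu_r$. We first show that
$$\frac\nu2\le\nu_r\le\frac{b\nu}2<\frac12,\qquad\sigma_r>0.\tag{10}$$
The bounds on $\nu_r$ are clear if $b\ge2$. If $b=1$, then $N=m+1$, so $q=r_*=j=1$ and $\nu_1=\nu/2$. For the last inequality, put $s=N-2r$, which is positive because $2q\le N-1$. The integer $N-2b_r$ is less than $N$ and congruent to $b_s$, so it is at most $b_s\le sb$. Hence
$$N\sigma_r\ge s-(N-2b_r)\nu\ge s(1-b\nu)>0 .$$

For the additive bound, write
$$\frac{T_r}{R_r}=\frac{p_r+\nu}{p_r+\nu_r}\cdot\frac{1-p_r}{1-p_r-\nu_r}.$$
By (10), $1-p_r-\nu_r=(1-\nu_r+\sigma_r)/2\ge1/4$, so the second factor is at most $1+4\nu$. The first factor equals $1$ unless $r=r_*$. For $r=r_*$ it is at most $1+\nu/D$, where
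$$D=(j+1)p_{r_*}+j\nu=\frac{(j+1)r_*+j(N-j-1)\nu}{N}\ge\max\Big\{\nu,\frac{(j+1)r_*}N\Big\}.$$
If $N>2m$, then $q=m-1$ and $\nu/D\le m\nu\le2q\nu$. If $N<2m$, then $(j+1)r_*=2q$ and $\nu/D\le\min\{1,N\nu/(2q)\}$. In both cases $\Lambda-\sum_r\log R_r\le E$.

For the multiplicative bound, observe that
$$R_r=1+\frac{\nu_r\sigma_r}{h(p_r)}\ge1+\frac{\sigma_r}2\cdot\frac{\nu}{p_r}.$$
By concavity of the logarithm, $\log R_r\ge(\sigma_r/2)\log T_r\ge0$. Call $r$ *good* if $\sigma_r\ge1/4$ and *bad* otherwise. Let $\Lambda'$ be the sum of $\log T_r$ over the good indices. Then $\sum_r\log R_r\ge\Lambda'/8$, and it suffices to prove that $\Lambda\le17\Lambda'$.

By (10), a bad index has $p_r>1/8$, hence $r>N/8$ and $T_r<1+8\nu$. The index $1$ is good, because $N\ge3$ gives
$$\sigma_1\ge1-\tfrac23(1-b\nu)-\tfrac12b\nu\ge\tfrac13 .$$
Suppose that a bad index exists, and put $g=\max\{1,\lfloor N/8\rfloor\}$. Then $g<q$, and the indices $1,\dots,g$ are good. Each of them satisfies $T_r\ge1+N\nu/r\ge1+3\nu$. Since $q\le(N-1)/2\le4g+3\le7g$, there are at most $6g$ bad indices. Therefore
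$$\Lambda-\Lambda'\le6g\log(1+8\nu)\le16g\log(1+3\nu)\le16\Lambda'.\qquad∎$$

**Lemma III.7.** *Item (C) holds. In particular, $\Delta=\infty$ when $\gcd(m,N)>1$.*

*Proof of Lemma III.7.* Let $d=m/\gcd(m,N)$ and $k=N/\gcd(m,N)$. Take a unit norm tight frame of $k$ vectors in $\mathbf R^d$ and one of $N-k$ vectors in $\mathbf R^{m-d}$. Such frames are obtained by whitening a family in general position with its Tyler estimator and normalizing. Their union $(z_i)$ in $\mathbf R^d\oplus\mathbf R^{m-d}$ satisfies $\frac mN\sum_iz_iz_i^T=I_m$.

We claim that $M\to I_m/x_*$ along any admissible families tending to $(z_i)$. Let $U$ be a primitive of $u$. The solutions of Maronna's equation for $(y_i)$ are the critical points of
$$L_y(M)=\log\det M+\frac1N\sum_iU(y_i^TM^{-1}y_i).$$
Write $M=e^X/x_*$ with $X$ symmetric, and put $s_i=\log(z_i^Te^{-X}z_i)$. By (U2), $U(x_*e^s)-U(x_*)\ge ms$, with equality only for $s=0$. By Jensen's inequality, $s_i\ge-z_i^TXz_i$, with equality only if $z_i$ is an eigenvector of $X$. Thus
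$$L_z(M)-L_z(I_m/x_*)\ge\operatorname{Tr}X-\frac mN\sum_iz_i^TXz_i=0 .$$
Equality requires $Xz_i=0$ for all $i$, that is, $X=0$. So $I_m/x_*$ is a strict minimizer of $L_z$. As $y\to z$, the function $L_y$ tends to $L_z$ locally uniformly. Any small ball around $I_m/x_*$ therefore eventually contains a local minimizer of $L_y$. By (F1), this minimizer is Maronna's estimator, which proves the claim.

Now fix $\lambda>1$, put $B=\operatorname{diag}(\lambda I_d,I_{m-d})$, and choose admissible families $(z_i^\varepsilon)\to(z_i)$. Every $z_i$ is an eigenvector of $B$, so the admissible families $(Bz_i^\varepsilon/\|Bz_i^\varepsilon\|)$ also tend to $(z_i)$. If $P_\varepsilon$ is a Tyler estimator of the first family, then $BP_\varepsilon B$ is one of the second. The triangle inequality gives
$$2\log\lambda=\delta(I_m,B^2)\le\delta(I_m,BP_\varepsilon B)+\delta(P_\varepsilon,I_m).$$
For each $\varepsilon$, one of the two Tyler estimators thus has condition number at least $\lambda$. For small $\varepsilon$, both Maronna estimators are within $1/\lambda$ of $I_m/x_*$. Letting $\lambda\to\infty$ completes the proof. ∎

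Item (A) follows from Lemmas III.2, III.5 and III.7, and Item (B) from Lemmas III.2, III.5 and III.6. This establishes Theorem II.2.

*Proof of Corollary II.3.* For coprime $m,N$, we have $\Lambda\ge\sum_{r\le q}\log(1+N\nu/r)\ge\log(1+N\nu H_q)$ whenever $\nu<1/b$. If $N\nu<1$, then $\nu<1/b$ and
$$\frac{N\nu H_q}{1+N\nu}\le\Lambda\le\frac{N\nu H_q}{1-N\nu}.\tag{11}$$
Since $H_q$ is comparable to $\log(1+q)$, part (i) follows from Item (A) and from $\Lambda/136\le\Delta\le\Lambda$.

For (ii), the inequality $\log(1+x)\ge x/(1+x)$ and the monotonicity of the summands give
$$\Lambda\ge\sum_{r=1}^q\frac{N\nu}{r+N\nu}\ge q\nu\sum_{r=1}^N\frac1{r+N\nu}\ge q\nu\log\Big(1+\frac N{1+N\nu}\Big).$$
When $N<2m$, the logarithmic term of $E$ is at most each of the $q=N-m$ terms of $\Lambda$. In both cases, therefore,
$$1\ge\frac\Delta\Lambda\ge1-\frac6{\log\big(1+N/(1+N\nu)\big)}-\frac1{N-m}.$$
The right-hand side tends to $1$. The last assertion follows from (11). ∎

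## IV. Conclusions

For fixed $m$ and $N$, the convergence in shape established in [5] is uniform over admissible samples exactly when $m$ and $N$ are coprime and $\sup_x xu(x)\to m$. The worst-case distance is finite exactly for coprime pairs with $\nu<1/b$. Formula (1) then gives it up to an absolute constant, and up to a factor $1+o(1)$ when $\nu\to0$ and $N-m\to\infty$. We have not determined the leading constant when $N-m$ stays bounded, and we have treated the uniformity of the scale factor only for the model weight $\bar u$.
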